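\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\newcommand{\minp}{(\min,+)}
\newcommand{\maxp}{(\max,+)}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Rm}{\mathbf{R}_{\min}}
\newcommand{\om}{\otimes}
\newcommand{\V}{\mathcal{V}}
\newcommand{\PW}{\Pi_M^W}
\newcommand{\tv}{\tilde{v}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{A direct proof of the error bound for approximate dynamic programming
with $\minp$ linear function approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal $Q$ value-function $Q^*$ of a Markov Decision Process (MDP) can be
approximated by a $\minp$ linear combination of a few basis functions.
Chandrashekar and Bhatnagar showed that projected $Q$ iteration in such a basis
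converges, and derived the $L_\infty$ error bound $(2\epsilon+\beta)/(1-\alpha)$.
Here $\alpha$ is the discount factor, $\epsilon$ is the error due to the basis and
$\beta$ is the error due to the test functions. The usual proof of such a bound
first shows that the projection is non-expansive and then estimates the fixed
point of a contraction. In this paper, we obtain the bound from the definition of
the projection, by checking that two vectors are feasible. No lemma about the
projection is needed. The proof also shows that $\beta$ contributes only to
underestimation of $Q^*$. A two-state MDP attains the bound for all values of the
parameters.
\end{abstract}

\section{Introduction}
Solving a discounted Markov Decision Process (MDP) amounts to finding the fixed
point $Q^*$ of its $Q$-Bellman operator $H$. When there are too many states for
this, Approximate Dynamic Programming (ADP) methods search a small family of
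functions instead. In $\minp$ linear function approximation (LFA) the family is
the set $\V$ of vectors $\Phi\om r=\min_j(\phi_j+r(j))$, where the $\phi_j$ are
given basis functions. Chandrashekar and Bhatnagar \cite{CB} choose the weights
by solving the Projected Bellman Equation (PBE)
\begin{align}\label{pbe}
v=\PW Hv,\qquad v=\Phi\om r^*,
\end{align}
where $\PW$ is a projection onto $\V$ determined by a matrix $W$ of test
functions. They prove that $\PW H$ is a contraction. Their main theorem
\cite[Theorem 12]{CB} bounds the error of its fixed point:
\begin{align}\label{main}
\|Q^*-v\|_\infty\leq\frac{2\epsilon+\beta}{1-\alpha},\qquad
\epsilon=\|Q^*-\tv\|_\infty,\qquad \beta=\|\tv-\PW\tv\|_\infty,
\end{align}
where $\tv$ is a best approximation to $Q^*$ in $\V$.

Inequality \eqref{main} is the conclusion reached in the last line of their
proof. The statement printed in \cite{CB} has
$\frac{2}{1+\alpha}(\epsilon+\beta)$ on the right. That version is false
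(Example~\ref{exlow}), and appears to be a misprint for
$\frac{2}{1-\alpha}(\epsilon+\beta)$, which follows from \eqref{main}. We
therefore prove \eqref{main}.

Projections defined by test functions are due to Cohen, Gaubert and Quadrat
\cite{CGQ}, and were applied to deterministic control by Akian, Gaubert and
Lakhoua \cite{AGL}. The analyses in \cite{AGL,CB} and in the later $\maxp$ works
\cite{Bach,LK} all rest on non-expansiveness in the $L_\infty$ norm, an approach
to ADP that goes back to \cite{Gordon,TVR}. We borrow instead a device from the
analysis of the approximate linear program by de Farias and Van Roy \cite{FVR}:
add a constant to $\tv$ so that it becomes feasible. The closest earlier use of
it is in the companion paper \cite[Lemma 12 and Theorem 13]{LB}, which obtains
the bound $2\epsilon/(1-\alpha)$ for a $\minp$ basis without test functions.
There the approximation lies above the optimal value-function, so an upper
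estimate suffices. With test functions this is no longer so. Our observation is
that the same device gives the lower estimate when the roles are exchanged: the
\emph{solution} $v$, plus a constant, is feasible in the problem that defines
$\PW\tv$. The contributions of this paper are as follows.
\begin{enumerate}
\item We prove \eqref{main} by these two feasibility checks
(Theorem~\ref{bound}). The proof does not invoke monotonicity, shift invariance
or non-expansiveness of $\PW$, the contraction property of $\PW H$, or the
iterates.
\item The same proof removes $\beta$ from the bound on $v-Q^*$ from above. It
also applies to schemes whose projection is discontinuous
(Corollary~\ref{between}).
\item We show that the bounds from above and from below are both attained.
\end{enumerate}
To make the treatment complete, we also prove that the projection exists and that
the iteration converges. The only outside result used in our proofs is the Banach
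fixed point theorem.

\section{Markov Decision Processes}
An MDP has states $s\in\{1,\ldots,n\}$, actions $a\in\{1,\ldots,d\}$, real
rewards $g_a(s)$, transition probabilities $p_a(s,s')$ and a discount factor
$\alpha\in(0,1)$. Vectors in $\R^{nd}$ are indexed by the pairs $x=(s,a)$.
Inequalities between vectors are componentwise, and for a scalar $c$ the vector
$Q+c$ has components $Q(x)+c$. The $Q$-Bellman operator is
\begin{align*}
(HQ)(s,a)=g_a(s)+\alpha\sum_{s'}p_a(s,s')\max_{a'}Q(s',a').
\end{align*}
Maxima and averages preserve an inequality of the form $Q_1\leq Q_2+c$. Hence,
for $c\in\R$ of either sign,
\begin{align}\label{H}
Q_1\leq Q_2+c\quad\Longrightarrow\quad HQ_1\leq HQ_2+\alpha c.
\end{align}
In particular $H$ is a contraction, and $Q^*$ denotes its fixed point.

\section{Approximate Dynamic Programming with non-expansive projections}\label{known}
For comparison, we recall the shortest route to \eqref{main} that we know from
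the literature. It has four steps.
\begin{enumerate}
\item Prove that $\PW$ is monotone and commutes with the addition of constants,
either directly \cite{CB} or by factoring it into simpler maps \cite{AGL,Bach}.
\item Deduce that $\PW$ is non-expansive, by the argument of Crandall and Tartar
\cite{CT}.
\item Conclude that $\PW H$ is a contraction, and compare its values at $v$ and
$Q^*$ to get $\|v-Q^*\|_\infty\leq\|\PW Q^*-Q^*\|_\infty/(1-\alpha)$; see
\cite[Lemma 2.2]{SL}, and \cite[Proposition 1]{Bach} for a $\maxp$ version.
\item Use non-expansiveness again, at $Q^*$ and $\tv$, to get
$\|\PW Q^*-Q^*\|_\infty\leq2\epsilon+\beta$.
\end{enumerate}
The proof in \cite{CB} is longer: it estimates the residual of $\tv$, starts the
iteration at $\tv$, and sums the lengths of all the steps.

The four steps are elementary, but they establish properties of $\PW$ at every
pair of arguments in order to estimate a single vector. The proof in
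Section~\ref{error} has no such intermediate statements, and the auxiliary vector
$\PW Q^*$ does not appear in it.

\section{$\minp$ linear functions and projections}
Let $\Rm=\R\cup\{+\infty\}$. Fix basis functions
$\phi_1,\ldots,\phi_k\in\Rm^{nd}$ and test functions $w_1,\ldots,w_m\in\Rm^{nd}$,
the columns of $\Phi$ and $W$ respectively. Put
\begin{align*}
\Phi\om r=\min_j\,(\phi_j+r(j)),\qquad
\V=\{\Phi\om r\mid r\in\Rm^k\},\qquad
w^\top u=\min_x\,(w(x)+u(x)).
\end{align*}
Adding a constant to a member of $\V$ gives a member of $\V$. We write
\begin{align*}
u\preceq y\quad\text{if}\quad w_i^\top u\leq w_i^\top y\ \text{ for all } i.
\end{align*}
This relation is transitive, is implied by $u\leq y$, and is unchanged when the
same constant is added to both sides.

\begin{definition}[\cite{CGQ,AGL,CB}]\label{proj}
Let $u\in\R^{nd}$. A vector $y$ is \emph{feasible} for $u$ if $y\in\V$ and
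$u\preceq y$. The projection $\PW u$ is the componentwise least vector that is
feasible for $u$.
\end{definition}

If $W$ is the square matrix with $0$ on the diagonal and $+\infty$ elsewhere,
then $\preceq$ is $\leq$ and $\PW$ is the exact projection
$\Pi_Mu=\min\{y\in\V\mid y\geq u\}$. So everything below covers $\Pi_M$ as well,
with $\beta=0$.

We check by the usual formula that Definition~\ref{proj} makes sense. Discard any
column of $\Phi$ or $W$ that is identically $+\infty$. We assume that every row
of $\Phi$ has a finite entry, and that for every $j$ some $w_i^\top\phi_j$ is
finite.\footnote{Both conditions hold when $\Phi$ and $W$ are real, and both are
necessary for a real projection to exist. If the first fails, $\V$ contains no
real vector. If the second fails at $j$, then $\phi_j+c$ is feasible for every
$c$, and no feasible vector is least.} Since
$w_i^\top(\Phi\om r)=\min_j(w_i^\top\phi_j+r(j))$, the vector $\Phi\om r$ is
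feasible for $u$ exactly when $r\geq r^u$, where
\begin{align}\label{weights}
r^u(j)=\max_i\,(w_i^\top u-w_i^\top\phi_j)\in\R.
\end{align}
Thus $\PW u=\Phi\om r^u$ exists and is real.

\section{Convergence of $Q$ value approximation}
Variational Approximate $Q$ Iteration (VAQI) \cite{CB} is the recursion
\begin{align}\label{iter}
v_{t+1}=\PW Hv_t,\qquad v_0\in\R^{nd}.
\end{align}
Approximate $Q$ Iteration (AQI) is the special case $\PW=\Pi_M$. The next result
is \cite[Theorem 11]{CB}. Our proof merges the original one with its two
supporting lemmas.

\begin{theorem}\label{contra}
For all $Q_1,Q_2\in\R^{nd}$ we have
$\|\PW HQ_1-\PW HQ_2\|_\infty\leq\alpha\|Q_1-Q_2\|_\infty$.
\end{theorem}
\begin{proof}
Let $c=\|Q_1-Q_2\|_\infty$. By \eqref{H},
$HQ_1\leq HQ_2+\alpha c\preceq\PW HQ_2+\alpha c$. The last vector is therefore
feasible for $HQ_1$, so it is at least $\PW HQ_1$. Now exchange $Q_1$ and $Q_2$.
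\end{proof}

\begin{corollary}
The PBE \eqref{pbe} has a unique solution $v\in\R^{nd}$, and the iterates
\eqref{iter} converge to it. The weights $r_{t+1}=r^{Hv_t}$ converge to
$r^*=r^{Hv}$.
\end{corollary}
\begin{proof}
By the Banach fixed point theorem, a contraction of $\R^{nd}$ has a unique fixed
point, which attracts every orbit. The weights \eqref{weights} are continuous
in $u$.
\end{proof}

\section{Error bound for the variational PBE}\label{error}
We now prove the main theorem. The proof uses only \eqref{H} and
Definition~\ref{proj}.

\begin{theorem}\label{bound}
Let $v=\PW Hv$, and let $\tv$ be any real vector in $\V$. Put
$\epsilon=\|Q^*-\tv\|_\infty$ and $\beta=\|\tv-\PW\tv\|_\infty$. Then
\begin{align}\label{twosided}
-\frac{2\epsilon+\beta}{1-\alpha}\ \leq\ v-Q^*\ \leq\ \frac{2\epsilon}{1-\alpha}.
\end{align}
In particular, \eqref{main} holds.
\end{theorem}
\begin{proof}
Let $e_+$ and $e_-$ be the largest components of $v-Q^*$ and $Q^*-v$
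respectively. By \eqref{H} and $HQ^*=Q^*$,
\begin{align}
Hv&\leq Q^*+\alpha e_+\leq\tv+\epsilon+\alpha e_+,\label{up}\\
\tv&\leq Q^*+\epsilon\leq Hv+\epsilon+\alpha e_-\preceq v+\epsilon+\alpha e_-,
\label{down}
\end{align}
where the last step holds because $v$ is feasible for $Hv$. In each line the last
vector lies in $\V$, so it is feasible for the first. As the projection is the
least feasible vector,
\begin{align*}
v=\PW Hv&\leq\tv+\epsilon+\alpha e_+\leq Q^*+2\epsilon+\alpha e_+,\\
Q^*-\epsilon-\beta\leq\PW\tv&\leq v+\epsilon+\alpha e_-.
\end{align*}
Hence $e_+\leq2\epsilon+\alpha e_+$ and $e_-\leq2\epsilon+\beta+\alpha e_-$,
which is \eqref{twosided}.
\end{proof}

The proof needs less than the PBE, and it goes through unchanged in situations
where steps 1 and 2 of Section~\ref{known} fail.

\begin{corollary}\label{between}
The bounds \eqref{twosided} hold for every real $v\in\V$ such that
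$\PW Hv\leq v\leq\Pi_MHv$.
\end{corollary}
\begin{proof}
Line \eqref{up} contains only ordinary inequalities, so it gives
$v\leq\Pi_MHv\leq\tv+\epsilon+\alpha e_+$. Line \eqref{down} requires only
$Hv\preceq v$, which follows from $Hv\preceq\PW Hv\leq v$.
\end{proof}

For instance, a scheme may append further tests to $W$ by an arbitrary rule that
depends on the vector $u$ being projected. The resulting projection lies between
$\PW u$ and $\Pi_Mu$. It can be discontinuous: if $\V$ consists of the constants
and $W$ is the zero column, it may switch at will between $\min_xu(x)$ and
$\max_xu(x)$. We make no claim that such a scheme converges, but any fixed point
it has satisfies \eqref{twosided}.

\section{Examples}
Both examples have two states and one action, so we write vectors as pairs. They
are in the spirit of the worst-case examples for state aggregation in
\cite{TVR,VR}.

\begin{example}[The lower bound is attained]\label{exlow}
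Fix $\epsilon,\beta\geq0$ and put $\delta=2\epsilon+\beta$. Let both states move
to state $2$, with rewards $g=(-\delta,0)$. Then $Q^*=(-\delta,0)$. Take
$\phi_1=(0,0)$, $\phi_2=(0,\beta)$ and the single test function $w_1=(0,0)$.

Every real $y\in\V$ has $y(2)-y(1)\leq\beta$, so
\begin{align*}
\big(y(1)-Q^*(1)\big)+\big(Q^*(2)-y(2)\big)\geq\delta-\beta=2\epsilon.
\end{align*}
It follows that $\tv=\phi_2-\epsilon-\beta=(-\epsilon-\beta,-\epsilon)$ is the
unique best approximation to $Q^*$, at distance $\epsilon$. The projection
$\PW u$ is the constant vector with value $\min(u(1),u(2))$, so
$\|\tv-\PW\tv\|_\infty=\beta$. The solution of the PBE is $v=(c,c)$ with
$c=-\delta+\alpha c$. Therefore
\begin{align*}
v(2)-Q^*(2)=-\frac{2\epsilon+\beta}{1-\alpha},
\end{align*}
and \eqref{main} is an equality for every $\alpha$, $\epsilon$ and $\beta$. For
$\alpha=1/2$, $\epsilon=1$ and $\beta=0$ the error is $4$, whereas
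$\frac{2}{1+\alpha}(\epsilon+\beta)=4/3$.
\end{example}

\begin{example}[The upper bound is attained]
Let both states move to state $1$, with rewards $g=(0,2\epsilon)$. Then
$Q^*=(0,2\epsilon)$. With the single basis function $\phi_1=(0,0)$, the best
approximation is $(\epsilon,\epsilon)$, at distance $\epsilon$. The exact
projection $\Pi_Mu$ is the constant vector with value $\max(u(1),u(2))$. So AQI
converges to $v=(c,c)$ with $c=2\epsilon+\alpha c$, and
$v(1)-Q^*(1)=2\epsilon/(1-\alpha)$.
\end{example}

\end{document}
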